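\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\cA{\mathcal A}
\def\cT{\mathcal T}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\rem{\mathcal R_{\rm rem}}
\def\per{X_{\rm per}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Positive controllability with finitely many inputs]{Approximate positive controllability with finitely many inputs: delay lines and a high-frequency test}
\author{Claude}
\date{Autonomous unpublished manuscript}

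\begin{document}

\begin{abstract}
We study positive linear systems with $m$ scalar inputs, boundary or distributed, on a separable Banach function space with order continuous norm, such as $L^q$ with $q<\infty$. Such a system is approximately positive controllable if and only if its state space splits into at most $m$ delay lines, at most $m$ terminal atoms, and a part that can be approximately reached from the arbitrarily remote past. The lines and atoms are read off from the transfer function at high real frequencies. If the semigroup is irreducible and both the generator and its adjoint have a positive eigenvector, the third part can be dispensed with. This gives a necessary and sufficient frequency domain test, and shows that controllability in free time implies controllability in a fixed time. For eventually compact semigroups, under a nondegeneracy condition, the third part is determined by the rightmost poles of the transfer function.

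We deduce a Kalman-type criterion for strongly connected transport networks with arbitrary edge lengths, and we show that a class of heat networks is never approximately positive controllable. We also give a counterexample to an earlier frequency domain criterion.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the states that nonnegative controls can produce in a positive linear system. The model case is the boundary control system
\begin{equation}\label{bcs}
\dot z(t)=A_{\max}z(t),\qquad (G-\Gamma)z(t)=Ku(t),\qquad z(0)=0 .
\end{equation}
Here $A_{\max}$ is a maximal differential operator on a Banach lattice $X$, the operators $G$ and $\Gamma$ are traces, and the control takes values in $\R^m$. Two notions are involved.
\begin{itemize}
\item[1.] The system is \emph{positive} if nonnegative initial states and controls give states in the positive cone $X_+$.
\item[2.] A positive system is \emph{approximately positive controllable} if the states reached from the origin, in any finite time and by nonnegative controls, are dense in $X_+$.
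\end{itemize}

The second notion is due to Schanbacher \cite{Sc}, who observed that it is hard to achieve. For boundary control it was characterized by Boulite, Bouslous, El Azzouzi and Maniar \cite{BBEM} and, under weaker assumptions, by Engel and Kramar Fijav\v z \cite[Corollary 4.5]{EK}. These criteria allow arbitrary Banach lattices of states and inputs. They are dual statements: every functional that is nonnegative on a certain infinite family of vectors has to be positive. They do not say which systems have this property. El Gantouh \cite[Theorem 2.2]{ElG} proposed a simpler dual test for \eqref{bcs}, which uses only the vectors $D_\mu(\Gamma D_\mu)^nKu$, with $D_\mu$ the Dirichlet operator of $G$. As stated, that condition is not necessary: a single transport loop is controllable and violates it (Example \ref{loop}). The reason is that a function need not have the sign of its Laplace transform.

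Structural answers are known in finite dimensions. In discrete time they are expressed by monomial columns and non-branching paths \cite{CS,CR}. The continuous time problem was solved by Valcher \cite{Va}, and we claim nothing new for $\dim X<\infty$. For transport on networks with edges of equal length and one input, the reachable cone is computed in \cite[Corollaries 5.8 and 5.10]{EK}.

We give a structural answer in infinite dimensions. Throughout, the number of inputs is finite and $X$ is a separable function space with order continuous norm. The results are as follows.
\begin{itemize}
\item[(i)] Theorem \ref{T1} characterizes approximate positive controllability with no further assumption. Whatever is not reached from the remote past must lie on one of $m$ pure delay lines, or be an atom at the end of one.
\item[(ii)] Theorem \ref{T2} treats irreducible semigroups whose generator and adjoint generator have positive eigenvectors, for instance irreducible semigroups with compact resolvent. Here the behaviour of the transfer function as $\mu\to+\infty$ alone decides controllability.
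\item[(iii)] Theorem \ref{T3} treats eventually compact semigroups for which each impulse response either vanishes eventually or has a Laplace transform with a pole. The test then also involves one Laurent coefficient for each input.
\end{itemize}
In cases (ii) and (iii), a controllable system with an analytic semigroup or a bounded control operator has dimension at most $m$ and $2m$, respectively.

The proofs work in the cone of excessive vectors of the semigroup. If the system is controllable, this cone is generated by $m$ orbits. We trace its extreme rays backward in time and find that, apart from remote ones, they lie on initial arcs of these orbits consisting entirely of extreme rays. The Riesz decomposition property then identifies such an arc with a delay line in $X$. The backward tracing is a continuous counterpart of the path arguments for discrete time systems \cite{CS,CR}. The tools on extreme rays are adapted from Choquet theory \cite{Ph}.

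Section \ref{S2} states the results. Section \ref{S3} studies the input maps and the excessive vectors, and Section \ref{S4} proves the theorems. Section \ref{S5} applies them to transport and heat networks. The Appendix contains a classical lemma on Laplace transforms.

\section{Main results}\label{S2}

We refer to \cite{MN} for Banach lattices and to \cite{EN,Na} for semigroups. Our first assumption concerns the state space.
\begin{itemize}
\item[\bf(H1)] $\nu$ is a nonzero $\sigma$-finite measure on a standard Borel space $\Omega$. The real Banach lattice $X$ is an order ideal of $L^0(\nu)$, has order continuous norm, and contains a function that is positive a.e.
\end{itemize}
Then $X$ is separable, its order intervals are weakly compact, and its order bounded increasing sequences converge in norm. Every $\varphi\in X'$ is integration against a function. An \emph{atom} is a point of $\Omega$ of positive measure. We write $y\sim z$ if $y=\alpha z$ for some $\alpha>0$.

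We consider the system
\begin{equation}\label{sys}
\dot z(t)=\cA_{-1}z(t)+\sum_{i=1}^m u_i(t)b_i,\qquad z(0)=0,
\end{equation}
where the index $-1$ refers to the extrapolation space of $\cA$, under the following assumption.
\begin{itemize}
\item[\bf(H2)] $\cA$ generates a positive $C_0$-semigroup $\cT$ on $X$, and $b_1,\dots,b_m\in X_{-1}$. For some $p\in[1,\infty)$, all $i$ and all compactly supported $f\in L^p(\R_+)$ with $f\ge0$,
\[
\Psi_if:=\int_0^\infty f(t)\cT_{-1}(t)b_i\,dt\in X_+ .
\]
\end{itemize}
The columns of the transfer function are $H_i(\mu):=R(\mu,\cA_{-1})b_i\in X$. Under the hypotheses of \cite[Theorem 2.2]{ElG}, with input space $\R^m$, the system \eqref{bcs} takes the form \eqref{sys} and satisfies (H2), see \cite[Theorem 3.1]{ElG}. In that case
\[
H_i(\mu)=D_\mu(I-\Gamma D_\mu)^{-1}Ke_i\qquad\text{for large }\mu .
\]

The states reached at time $\tau$ by nonnegative controls form the cone
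\[
\cR_\tau=\Big\{\sum_i\Psi_if_i:\ 0\le f_i\in L^p(0,\tau)\Big\}.
\]
Put $\cR=\bigcup_{\tau>0}\cR_\tau$. Approximate positive controllability means $\overline{\cR}=X_+$, and we often just say \emph{controllable}. The \emph{remote cone} is
\[
\rem:=\bigcap_{t>0}\overline{\cT(t)\cR}\subset\overline{\cR}.
\]
It consists of the states that can be approximated by controls switched off arbitrarily long before the final time.

\begin{definition}\label{def}
A \emph{delay expansion} of $H_i$ consists of a \emph{length} $\ell\in[0,\infty]$, a Borel function $c:\Omega\to[0,\infty)$, and an \emph{injective} Borel map $\theta$ from the \emph{line} $E=\{c>0\}$ to $[0,\ell)$, such that for large real $\mu$
\begin{equation}\label{exp}
H_i(\mu)=c\,e^{-\mu\theta}+e^{-\mu\ell}r(\mu),\qquad \|r(\mu)\|_X=O(1)\quad(\mu\to+\infty).
\end{equation}
The first term is zero off $E$, and the second is absent if $\ell=\infty$.

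An atom $\omega$ is the \emph{terminal atom} of the expansion if $\ell<\infty$ and $\mu r(\mu)$ converges in $X$ to a vector $a\sim\1_{\{\omega\}}$. A family of expansions \emph{covers} the union of its lines and terminal atoms.
\end{definition}

Every column has the trivial expansion $\ell=0$, $c=0$. Our first result is the general structure theorem.

\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}. The system \eqref{sys} is approximately positive controllable if and only if there are delay expansions of $H_1,\dots,H_m$ such that every $x\in X_+$ vanishing on the covered set belongs to $\rem$.

In that case the expansions can be chosen so that the lines $E_i$ are disjoint and $\theta_i$ maps $\nu|_{E_i}$ to a measure equivalent to Lebesgue measure on $[0,\ell_i)$.
\end{theorem}

The second result removes the remote cone from the criterion. Recall that $\cT$ is \emph{irreducible} if $\{0\}$ and $X$ are its only closed invariant ideals.

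\begin{theorem}\label{T2}
Assume {\rm(H1)} and {\rm(H2)}. Suppose that $\cT$ is irreducible and that each of $\cA$ and $\cA'$ has a positive eigenvector. The following are equivalent.
\begin{itemize}
\item[(a)] The system \eqref{sys} is approximately positive controllable.
\item[(b)] There are delay expansions of $H_1,\dots,H_m$, of finite lengths $\ell_i$, that cover $\Omega$ up to a null set.
\item[(c)] $\overline{\cR_\tau}=X_+$ for some $\tau>0$.
\end{itemize}
If {\rm(b)} holds, then {\rm(c)} holds for every $\tau>\max_i\ell_i$.
\end{theorem}

The two eigenvectors exist if the spectral bound of $\cA$ is a pole of the resolvent, since the leading Laurent coefficient is then a nonzero positive operator. For irreducible $\cT$ they also exist whenever the resolvent is compact, by de Pagter's theorem \cite{dP} and the Krein--Rutman theorem.

The third result does not require irreducibility. If $\cT$ is eventually compact, each $H_i$ is meromorphic on $\mathbb C$.

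\begin{theorem}\label{T3}
Assume {\rm(H1)} and {\rm(H2)}, and let $\cT$ be eventually compact. Suppose that for each $i$ either $H_i$ has a pole, or $\cT_{-1}(t)b_i=0$ for some $t$. In the first case $H_i$ has exactly one pole of maximal real part, and this pole is real. Let $v_i$ be the leading Laurent coefficient there.

Then $\rem$ is the convex cone generated by the $v_i$. The system \eqref{sys} is approximately positive controllable if and only if there are delay expansions of $H_1,\dots,H_m$ whose uncovered set consists, up to a null set, of atoms $\omega$ with $\1_{\{\omega\}}\sim v_i$ for some $i$.
\end{theorem}

\begin{corollary}\label{C1}
Let \eqref{sys} be approximately positive controllable. Suppose that $\cT_{-1}(t)b_i\in X$ for all $i$ and $t>0$, as happens if $\cT$ is analytic or all $b_i\in X$. Then $\dim X\le m$ under the assumptions of Theorem \ref{T2}, and $\dim X\le2m$ under those of Theorem \ref{T3}. Both bounds are attained.
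\end{corollary}

\begin{remark}
Terminal atoms do occur. On $L^q(0,1)\times\R$ consider a pipe that feeds a tank:
\[
\partial_tz+\partial_xz=0,\qquad z(t,0)=y(t)+u(t),\qquad \dot y=-y+z(t,1).
\]
Then $H(\mu)=(e^{-\mu x},0)+e^{-\mu}r(\mu)$ with $r(\mu)=(e^{-\mu x},1)/(\mu+1-e^{-\mu})$. Since $\mu r(\mu)\to(0,1)$, the pipe is the line, the tank is the terminal atom, and the system is controllable.
\end{remark}

\begin{remark}
The remote cone cannot be omitted from Theorem \ref{T1}, as the usual construction of a supercyclic vector shows. Let $\cT$ be the left translation on $L^q(\R_+)$. Take a sequence of compactly supported positive unit vectors $x_n$, every tail of which is dense in the positive part of the unit sphere. Put $b=\sum_nx_n(\cdot-t_n)/n!$, where $t_n\uparrow\infty$ so fast that the $n$th term is supported in $[t_n,t_{n+1}]$. Then $n!\,\cT(t_n)b-x_n\to0$, so $\rem=X_+$. Yet every delay expansion covers a null set, by Lemma \ref{time}(d) below.

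The finiteness of the number of inputs is also essential. With input space $X$ and the identity as control operator, every positive semigroup gives a controllable system.
\end{remark}

\section{Input maps and excessive vectors}\label{S3}

In this section we assume only (H1) and (H2). Replacing $\cA$ by $\cA-\lambda$, with $\lambda$ real, replaces $\Psi_if$ by $\Psi_i(e^{-\lambda\cdot}f)$ and $H_i(\mu)$ by $H_i(\mu+\lambda)$. This changes none of the cones, lines, lengths, terminal atoms or leading Laurent coefficients above. \emph{In Sections \ref{S3} and \ref{S4} we therefore assume that $\cT$ is exponentially stable.}

By the closed graph theorem, $\Psi_i$ is bounded on each $L^p(0,\tau)$. We have $\cT(t)\Psi_if=\Psi_i(f(\cdot-t))$ and
\begin{equation}\label{split}
H_i(\mu)=\Psi_i\big(e^{-\mu\cdot}\1_{[0,t)}\big)+e^{-\mu t}\cT(t)H_i(\mu),\qquad \mu,t\ge0 .
\end{equation}
Letting $t\to\infty$ gives $0\le H_i(\mu)\le H_i(0)$.

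\subsection{Delay expansions in the time domain}

\begin{lemma}\label{time}
Every delay expansion of $H_i$ has the following properties.
\begin{itemize}
\item[(a)] $\Psi_if=c\cdot f\circ\theta$ for all bounded Borel $f$ with compact support in $[0,\ell)$.
\item[(b)] If $\ell<\infty$, then $r(\mu)=\cT(\ell)H_i(\mu)$.
\item[(c)] Every $x\in X_+$ vanishing off the covered set lies in $\overline{\cR}$, and in $\overline{\cR_\tau}$ if $\tau>\ell$.
\item[(d)] If $\cT_{-1}(t)b_i\in X$ for all $t>0$, then $\nu(E)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi\in X'_+$. The functional $f\mapsto\varphi(\Psi_if)$ is integration against a positive absolutely continuous measure, whose Laplace transform is $\varphi(H_i(\mu))$. The image of $\varphi c\,\nu$ under $\theta$ has Laplace transform $\varphi(ce^{-\mu\theta})$. By \eqref{exp} and Lemma A, the two measures agree on $[0,\ell)$. This proves (a). Letting $t\uparrow\ell$ in \eqref{split} gives (b), which is trivial if $\ell=0$.

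Let $x\in X_+$ vanish off $E$. An injective Borel map has a Borel inverse on its Borel image \cite[Section 15.A]{Ke}. Hence $x=c\cdot f\circ\theta$ for a Borel function $f\ge0$. If $t_n\uparrow\ell$, then $\Psi_i(\min(f,n)\1_{[0,t_n]})$ increases to $x$, and so converges to $x$ in norm. Next, for $\tau>\ell$, (b) and \eqref{split} show that $\mu r(\mu)$ differs from an element of $\cR_\tau$ by $\mu e^{-\mu(\tau-\ell)}\cT(\tau)H_i(\mu)$, which tends to $0$. This takes care of the terminal atom and proves (c).

In the situation of (d), let $0<t<\ell$. The vector $\cT_{-1}(t)b_i$ is the limit in $X$ of $\eps^{-1}\Psi_i\1_{[t,t+\eps]}$, so it vanishes off $\{\theta=t\}$. This set is null, by (a) with $f=\1_{\{t\}}$. Thus $\cT_{-1}(t)b_i=0$ on $(0,\ell)$, and (a) gives $c=0$ a.e.
\end{proof}

\subsection{The cone of excessive vectors}

Put
\[
V=R(0,\cA),\qquad \Delta_\eps=\eps^{-1}(I-\cT(\eps)),\qquad k(i,t)=\cT(t)H_i(0).
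\]
Then $V\Delta_\eps=\Delta_\eps V=\eps^{-1}\int_0^\eps\cT(s)\,ds$ tends strongly to $I$, and
\begin{equation}\label{VPsi}
V\Psi_if=\int_0^\infty f(t)k(i,t)\,dt,\qquad \Delta_\eps k(i,t)=\eps^{-1}\Psi_i\1_{[t,t+\eps]} .
\end{equation}
The \emph{excessive vectors} form the closed convex cone
\[
\cE=\{y\in X:\ \cT(t)y\le y\text{ for all }t\ge0\}.
\]
It is $\cT$-invariant, lies in $X_+$ by stability, and contains every $k(i,t)$. From $\Delta_\eps V\to I$ we see that $Vx\in\cE$ if and only if $x\ge0$, and that $\cE=\overline{VX_+}$.

Let $\cK_T$ be the closed convex cone generated by the $k(i,t)$ with $t\ge T$, and let $\cK_\infty=\bigcap_T\cK_T$. These cones are $\cT$-invariant. The next lemma is a variant of \cite[Proposition 4.4]{EK}.

\begin{lemma}\label{K}
A vector $x$ lies in $\overline{\cT(T)\cR}$ if and only if $Vx\in\cK_T$. In particular $\rem=\{x:Vx\in\cK_\infty\}$, and controllability implies $\cE=\cK_0$.
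\end{lemma}

\begin{proof}
By \eqref{VPsi}, $V$ maps $\overline{\cT(T)\cR}$ into $\cK_T$, and $\Delta_\eps$ maps $\cK_T$ into $\overline{\cT(T)\cR}$. Now use $\Delta_\eps Vx\to x$.
\end{proof}

Write $y\preceq z$ if $y\in\cE$ and $z-y\in\cE$. A vector $z\in\cE\setminus\{0\}$ is \emph{extremal} if $y\preceq z$ implies $y\in[0,1]z$. Fix functionals $\varphi_j\in X'$, $j\ge1$, that separate points and satisfy $\|\varphi_j\|\le2^{-j}$. Then $\varphi_0:=\sum_j|\varphi_j|$ is strictly positive.

We use integrals in the following sense. Let $Y$ be a $\sigma$-compact metric space, $\kappa:Y\to\cE\setminus\{0\}$ a continuous map, and $\rho$ a positive Borel measure that is finite on compact sets. We say that $\int\kappa\,d\rho$ exists if the Bochner integrals over compact sets are bounded above in $X$. They then converge in norm, along any increasing sequence of compact sets with union $Y$, to a vector $z\in\cE$. It satisfies $\varphi(z)=\int\varphi(\kappa)\,d\rho$ for all $\varphi\in X'$. For Borel $0\le f\le1$, the integral $\int f\kappa\,d\rho$ then exists and is $\preceq z$.

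Part (ii) of the next lemma is the Riesz decomposition property, familiar from potential theory. It also follows from \cite[Theorem 4.1]{AGS}. We include the short proof.

\begin{lemma}\label{cone}
Let $z,z_1,z_2\in\cE$, and suppose in {\rm(iv)} and {\rm(v)} that $\int\kappa\,d\rho$ exists.
\begin{itemize}
\item[(i)] If $x\in X_+$ and $y\preceq Vx$, then $y=Vx'$ with $0\le x'\le x$.
\item[(ii)] If $y\preceq z_1+z_2$, then $y=y_1+y_2$ with $y_j\preceq z_j$.
\item[(iii)] If $\cT(t_n)z$ is extremal for a sequence $t_n\to0$, then $z$ is extremal.
\item[(iv)] If $z$ is extremal and $\cT(t)\int\kappa\,d\rho\preceq z$, then $\cT(t)\kappa\in\R_+z$ holds $\rho$-a.e.
\item[(v)] If all values of $\kappa$ are extremal and $y\preceq\int\kappa\,d\rho$, then $y=\int f\kappa\,d\rho$ for some Borel function $0\le f\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
We use one observation repeatedly. If $0\le g_n\le g_n'$ and $g_n'\to g$ in norm, then $(g_n)$ has a weakly convergent subsequence. Indeed, $\|g_n-g_n\wedge g\|\to0$ and $[0,g]$ is weakly compact. Note also that $\cE$ is weakly closed.

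(i) We have $0\le\Delta_\eps y\le\Delta_\eps Vx\to x$. A weak limit point $x'$ of $\Delta_\eps y$ lies in $[0,x]$ and satisfies $Vx'=y$.

(ii) In the lattice $X$, write $\Delta_\eps y=x_1^\eps+x_2^\eps$ with $0\le x_j^\eps\le\Delta_\eps z_j$. Then $Vx_j^\eps\preceq V\Delta_\eps z_j\to z_j$. Take weak limits of $Vx_1^\eps$ and $Vx_2^\eps$ along a common sequence.

(iii) If $y\preceq z$, then $\cT(t_n)y=\alpha_n\cT(t_n)z$ with $\alpha_n\in[0,1]$. Pass to the limit along a subsequence.

(iv) For every Borel set $B$, the vector $\cT(t)\int_B\kappa\,d\rho$ lies in $\R z$. Apply a countable family of functionals whose common kernel is $\R z$.

(v) The set of all $\int f\kappa\,d\rho$ with $0\le f\le1$ is convex. It is weakly compact, because the integral is weak$^*$-to-weak continuous in $f\in L^\infty(\rho)$. By the Hahn--Banach theorem it suffices to show that
\begin{equation}\label{HB}
\varphi(y)\le\int\varphi(\kappa)^+\,d\rho\qquad\text{for all }\varphi\in X'.
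\end{equation}
For $g\in\cE$ put $\hat\varphi(g)=\sup\{\varphi(g'):g'\preceq g\}$, so that $0\le\hat\varphi(g)\le\|\varphi\|\|g\|$. This function is positively homogeneous. It is subadditive by (ii) and upper semicontinuous by the observation above. At an extremal $g$ it equals $\varphi(g)^+$.

Let $Q\subset Y$ be compact. Take finite Borel partitions of $Q$ with mesh tending to zero, and let $\kappa_n$ be the $\rho$-average of $\kappa$ on each cell. Then $\kappa_n\to\kappa$ uniformly off a null set. Subadditivity and Fatou's lemma give
\[
\hat\varphi\Big(\int_Q\kappa\,d\rho\Big)\le\limsup_n\int_Q\hat\varphi(\kappa_n)\,d\rho\le\int_Q\varphi(\kappa)^+\,d\rho .
\]
Hence $\varphi(y)\le\int\varphi(\kappa)^+d\rho+\|\varphi\|\,\|\int_{Y\setminus Q}\kappa\,d\rho\|$. Letting $Q$ increase to $Y$ proves \eqref{HB}.
\end{proof}

\subsection{Arcs of extremal vectors}

Let
\[
\Xi=\{(i,t):k(i,t)\ne0\}=\bigcup_i\{i\}\times[0,t_i^*),\qquad t_i^*\in[0,\infty].
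\]
For a measure $\rho$ on $\Xi$ we write $\Pi\rho=\int k\,d\rho$ when this integral exists.

Call $(i,t)$ \emph{pure} if $k(i,s)$ is extremal for every $s\in[0,t]$. Among the pure indices that give the same ray $\R_+k(i,t)$ there is, by continuity, a first one in the lexicographic order. Let $J$ be the set of these first indices. Distinct points of $J$ give distinct rays.

Suppose that $(i,t)\in J$ and $s<t$. Then $(i,s)\in J$. Otherwise some pure $(j,s')$ precedes $(i,s)$ and gives the same ray. But then $(j,s'+t-s)$ is pure, precedes $(i,t)$, and gives the ray of $(i,t)$. It follows that the section $\{t:(i,t)\in J\}$ equals $[0,\ell_i)$ or $[0,\ell_i]$ for some $\ell_i\in[0,\infty]$.

Let $\cM$ be the set of positive measures $\rho$ on $J$ for which $\Pi\rho$ exists. We say that a vector $z$ \emph{lies over $J$} if $z\sim k(\eta)$ for some $\eta\in J$, or equivalently for some pure $\eta$.

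\begin{lemma}\label{J}
\begin{itemize}
\item[(i)] Let $z\in\cE$ and $T<\infty$. Suppose that for arbitrarily small $\eps>0$ there are $i$, $s\in[0,\eps)$ and $n\ge0$ such that $s+n\eps\le T$, the vectors $k(i,s+j\eps)$ are extremal for $0\le j\le n$, and $k(i,s+n\eps)\sim z$. Then $z$ lies over $J$.
\item[(ii)] If $\int\kappa\,d\rho$ exists and $\rho$-almost all values of $\kappa$ lie over $J$, then $\int\kappa\,d\rho\in\Pi\cM$.
\item[(iii)] $\Pi$ is injective on $\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along a sequence $\eps\to0$ we may assume that $i$ is fixed and that $t_\eps=s+n\eps$ converges to some $t$. Then $k(i,t)\in\R_+z$. If $k(i,t)$ were zero, we would have $t_\eps<t$ and $\cT(t-t_\eps)z=0$, which forces $z=0$. So $k(i,t)\sim z$. For $t'<t$ and small $\eps$, one of the times $s+j\eps$ lies in $[t',t'+\eps]$. By Lemma \ref{cone}(iii), $k(i,t')$ is extremal. Thus $(i,t)$ is pure.

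(ii) The map $k/\varphi_0(k)$ is continuous and injective on the $\sigma$-compact set $J$, so it has a Borel inverse on its image. Hence $\kappa=\alpha\cdot k\circ\eta$ a.e., with Borel maps $\alpha$ into $(0,\infty)$ and $\eta$ into $J$. Take the image of $\alpha\rho$ under $\eta$.

(iii) Suppose that $\Pi\rho_1=\Pi\rho_2$ with $\rho_1\ne\rho_2$. After subtracting $\rho_1\wedge\rho_2$, the two measures are mutually singular and both are nonzero. Choose a compact $Q\subset J$ with $\rho_2(Q)>0=\rho_1(Q)$. By Lemma \ref{cone}(v), $\Pi(\1_Q\rho_2)=\Pi\sigma$ for a nonzero $\sigma\le\rho_1$.

Pick $\xi\in J\setminus Q$ in the support of $\sigma$, and compact neighbourhoods $W_n$ of $\xi$ in $J$ shrinking to $\xi$. Then
\[
y_n:=\Pi(\1_{W_n}\sigma)/\sigma(W_n)\to k(\xi).
\]
By Lemma \ref{cone}(v) again, $y_n=\Pi\sigma_n$ with $\sigma_n$ carried by $Q$. The masses of the $\sigma_n$ are bounded, since $\varphi_0(k)$ has a positive minimum on $Q$. A weak$^*$ limit point $\sigma_\infty$ satisfies $\Pi\sigma_\infty=k(\xi)$. Lemma \ref{cone}(iv) now gives $\eta\in Q$ with $k(\eta)\sim k(\xi)$. This contradicts the definition of $J$.
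\end{proof}

We can now turn the arcs that make up $J$ into delay lines.

\begin{proposition}\label{lines}
There are delay expansions of $H_1,\dots,H_m$, of lengths $\ell_1,\dots,\ell_m$, such that every $x\in X_+$ with $Vx\in\Pi\cM$ vanishes a.e.\ off the covered set. Their lines $E_i$ are disjoint, and $\theta_i$ maps $\nu|_{E_i}$ to a measure equivalent to Lebesgue measure on $[0,\ell_i)$.
\end{proposition}

\begin{proof}
\emph{Step 1: an order isomorphism.} Let $F=\{x\in X_+:Vx\in\Pi\cM\}$. For $x\in F$ let $\rho_x\in\cM$ be the unique measure with $Vx=\Pi\rho_x$. The map $x\mapsto\rho_x$ is additive and positively homogeneous.

By Lemma \ref{cone}(v), $0\le x'\le x\in F$ implies $x'\in F$ and $\rho_{x'}\le\rho_x$. By Lemma \ref{cone}(i), every positive measure below $\rho_x$ arises in this way. So the map is an order isomorphism of $[0,x]$ onto $[0,\rho_x]$ for each $x\in F$. It therefore preserves finite suprema and infima, and
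\begin{equation}\label{TV}
\int\varphi_0(k)\,d|\rho_x-\rho_{x'}|=\varphi_0(V|x-x'|),\qquad x,x'\in F.
\end{equation}

\emph{Step 2: each $\rho_x$ is absolutely continuous on $\{i\}\times[0,\ell_i)$.} By Step 1 we may assume that $\rho_x$ is carried by $\{i\}\times[0,t]$ with $t<\ell_i$. For $\eps<\ell_i-t$, the vector $x_\eps=\eps^{-1}\int_0^\eps\cT(s)x\,ds$ belongs to $F$. Its measure is the convolution $\rho_x*\eps^{-1}\1_{[0,\eps]}$, which is absolutely continuous. Since $x_\eps\to x$, the claim follows from \eqref{TV}.

\emph{Step 3: the lines.} Put $c_i=k(i,0)-k(i,\ell_i)$, with $k(i,\infty)=0$, and let $E_i=\{c_i>0\}$. Then $c_i\in F$, and $\rho_{c_i}$ is Lebesgue measure on $\{i\}\times[0,\ell_i)$. By Step 1 the $c_i$ are pairwise disjoint.

The isomorphism of $[0,c_i]$ onto $[0,\rho_{c_i}]$ matches the components $\1_Bc_i$ of $c_i$ with the components $\1_{B'}dt$ of $\rho_{c_i}$. It thus gives an isomorphism between the Boolean algebras of Borel sets modulo null sets of $(E_i,\nu)$ and of $([0,\ell_i),dt)$. On standard Borel spaces, such an isomorphism is induced by a Borel bijection between sets of full measure \cite[Theorem 15.10]{Ke}. After changing $c_i$ on a null set, we obtain an injective Borel map $\theta_i:E_i\to[0,\ell_i)$ with the stated property of the image measure. By \eqref{VPsi},
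\[
\Psi_i\1_{B'}=c_i\cdot\1_{B'}\circ\theta_i\qquad\text{for all bounded Borel }B'\subset[0,\ell_i).
\]
Uniform approximation by simple functions gives $\Psi_i(e^{-\mu\cdot}\1_{[0,t)})=c_ie^{-\mu\theta_i}\1_{\{\theta_i<t\}}$ for finite $t\le\ell_i$. Now use \eqref{split} with $t=\ell_i$, or with $t\to\infty$ if $\ell_i=\infty$. This yields \eqref{exp}, with $r(\mu)=\cT(\ell_i)H_i(\mu)$ when $\ell_i<\infty$.

\emph{Step 4: the atoms.} Let $x\in F$, and let $x'\in F$ be its restriction to the uncovered set. Since $x'$ is disjoint from every $c_i$, the measure $\rho_{x'}$ is singular. By Step 2 it is carried by the end points $(i,\ell_i)$.

Suppose that it charges $(i,\ell_i)$. By Step 1, $k(i,\ell_i)=Va$ for some $a\in F$, and a positive multiple of $a$ lies below $x'$. Moreover $[0,a]$ is a segment, so $a\sim\1_{\{\omega\}}$ for an atom $\omega$. From $k(i,\ell_i)=Va$ we get $\cT_{-1}(\ell_i)b_i=a$. Hence $\mu r(\mu)=\mu R(\mu,\cA)a\to a$, and $\omega$ is a terminal atom. This is impossible, because $x'$ vanishes on the covered set. So $x'=0$.
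\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}

Sufficiency follows from Lemma \ref{time}(c) and the inclusion $\rem\subset\overline{\cR}$. For necessity we need an integral representation. Let
\[
Z=\{\xi\in\Xi:\ k(\xi)\text{ is extremal and }k(\xi)\notin\cK_\infty\}.
\]
The cone $\cE$ need not have a compact base, so Choquet's theorem does not apply directly. We adapt its proof by a strictly convex function \cite[Section 3]{Ph}.

\begin{lemma}\label{rep}
If $\cE=\cK_0$, then every $y\in\cE$ can be written as $y=\Pi\rho+\zeta$, with $\rho$ carried by $Z$ and $\zeta\in\cK_\infty$.
\end{lemma}

\begin{proof}
Say that a measure $\rho$ on $\Xi$ \emph{represents} $y$ if $\Pi\rho$ exists and $y-\Pi\rho\in\cK_\infty$.

\emph{Step 1: if $\rho_n$ represents $y_n$ and $y_n\to y$, then a subsequence of $(\rho_n)$ converges vaguely to a measure that represents $y$.} Since $\int\varphi_0(k)\,d\rho_n\le\varphi_0(y_n)$, the $\rho_n$ are uniformly bounded on compact sets. We may therefore assume that $\rho_n\to\rho$ vaguely. For $\chi\in C_c(\Xi)$ with $0\le\chi\le1$, we have $\Pi(\chi\rho_n)\to\Pi(\chi\rho)$ weakly. So $\Pi(\chi\rho)\le y$, and $\Pi\rho$ exists.

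Fix $\eps,T>0$. The set $Q=\{(i,t)\in\Xi:t\le\min(T,t_i^*-\eps)\}$ is compact. For $\xi=(i,t)\notin Q$, either $t>T$ or $\cT(\eps)k(\xi)=0$, so in both cases $\cT(\eps)k(\xi)\in\cK_T$. If $\chi=1$ on $Q$, it follows that
\[
\cT(\eps)\big(y_n-\Pi(\chi\rho_n)\big)\in\cK_T .
\]
Let $n\to\infty$, then $\chi\uparrow1$, then $\eps\to0$. We obtain $y-\Pi\rho\in\cK_T$ for every $T$, as claimed.

Every $y\in\cK_0$ is a limit of vectors $\Pi\rho_n$ with finitely supported $\rho_n$. Hence every $y\in\cE$ has a representing measure.

\emph{Step 2: minimization.} For $y\in\cE$ put
\[
P(y)=2\varphi_0(y)-\Big(\sum_{j\ge1}\varphi_j(y)^2\Big)^{1/2}\ge\varphi_0(y).
\]
The square root is a continuous pre-Hilbert norm. Therefore $P(y+y')\ge P(y)+P(y')$, with strict inequality if $y$ and $y'$ are linearly independent. Also $P(\Pi\rho)\ge\int P(k)\,d\rho$. Define
\[
P_*(y)=\inf\Big\{\int P(k)\,d\rho:\ \rho\text{ represents }y\Big\}.
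\]
This function is sublinear on $\cE$, vanishes on $\cK_\infty$, and satisfies $P_*\le P$. The map $\rho\mapsto\int P(k)\,d\rho$ is vaguely lower semicontinuous. By Step 1, the infimum is therefore attained and $P_*$ is lower semicontinuous. So $P_*$ is a supremum of continuous linear functionals, whence $P_*(\Pi\rho)\le\int P_*(k)\,d\rho$.

For a minimizer $\rho$ we get
\[
\int P(k)\,d\rho=P_*(y)\le P_*(\Pi\rho)\le\int P_*(k)\,d\rho .
\]
Thus $P_*(k(\xi))=P(k(\xi))>0$ for $\rho$-a.e.\ $\xi$. For such $\xi$ we have $k(\xi)\notin\cK_\infty$. Moreover $k(\xi)$ is extremal. Indeed, a splitting $k(\xi)=y'+y''$ into linearly independent vectors of $\cE$ would give $P_*(k(\xi))\le P(y')+P(y'')<P(k(\xi))$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T1}]
Let the system be controllable, so that $\cE=\cK_0$. We first show that $z=k(\xi_0)$ lies over $J$ for every $\xi_0\in Z$. Choose $T$ with $z\notin\cK_T$, and let $\eps>0$.

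Suppose that $\xi_n=(i,t)\in Z$ has been constructed and that $t\ge\eps$. Write $k(i,t-\eps)=\Pi\rho+\zeta$ as in Lemma \ref{rep}. Then
\[
k(\xi_n)=\cT(\eps)\Pi\rho+\cT(\eps)\zeta .
\]
The last term is a multiple of $k(\xi_n)$ and belongs to $\cK_\infty$, so it is zero. Lemma \ref{cone}(iv) then provides $\xi_{n+1}\in Z$ with $\cT(\eps)k(\xi_{n+1})\sim k(\xi_n)$.

Whenever $\xi_n=(i,t)$ is defined, we have $z\sim k(i,t+n\eps)$, and hence $t+n\eps<T$. So the construction stops at some $\xi_n=(i,s)$ with $s<\eps$. The vectors $k(i,s+j\eps)\sim k(\xi_{n-j})$ are extremal for $0\le j\le n$. By Lemma \ref{J}(i), $z$ lies over $J$.

Lemmas \ref{rep} and \ref{J}(ii) now give $\cE=\Pi\cM+\cK_\infty$. Take the expansions of Proposition \ref{lines}, and let $x\in X_+$ vanish on the covered set. Write $Vx=\Pi\rho+\zeta$ with $\rho\in\cM$ and $\zeta\in\cK_\infty$. By Lemma \ref{cone}(i), $\Pi\rho=Vx'$ with $0\le x'\le x$. By Proposition \ref{lines}, $x'$ also vanishes off the covered set, so $x'=0$. Thus $Vx\in\cK_\infty$, and $x\in\rem$ by Lemma \ref{K}.
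\end{proof}

\subsection{Proof of Theorem \ref{T2}}

By Lemma \ref{time}(c), (b) implies (c) for every $\tau>\max_i\ell_i$. Clearly (c) implies (a). Assume (a).

\emph{Step 1: reduction to $L^1$.} Let $v$ and $w$ be positive eigenvectors of $\cA$ and $\cA'$. The closed ideal generated by $v$ and the ideal $\{x:w(|x|)=0\}$ are invariant. By irreducibility, $v>0$ and $w>0$ a.e. Since $w(v)>0$, they have the same eigenvalue $\lambda$, and $\lambda<0$ by stability.

The space $X$ is a dense ideal of $L=L^1(w\nu)$. The semigroup extends to an irreducible positive $C_0$-semigroup on $L$, with $\|\cT(t)x\|_L=e^{\lambda t}\|x\|_L$ for $x\ge0$. On $L$ we obtain a controllable system that satisfies (H1) and (H2) and has the same $\Psi_i$ and $H_i$.

A delay expansion of finite length in $L$ is also one in $X$, because $r(\mu)=\cT(\ell)H_i(\mu)$ by Lemma \ref{time}(b). Suppose that $\mu r(\mu)\to a\sim\1_{\{\omega\}}$ in $L$. Then $a\in X$ and $Va=\lim\mu R(\mu,\cA)k(i,\ell)=k(i,\ell)$. So $r(\mu)=R(\mu,\cA)a$, and $\mu r(\mu)\to a$ in $X$ as well.

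We may therefore assume that $X=L$. The semigroup $S(t)=e^{-\lambda t}\cT(t)$ then fixes $v$ and preserves the norm of positive vectors.

\emph{Step 2: controllability forces compactness.} For the nonzero columns put $h_i=H_i(0)/\|H_i(0)\|$, and let $O$ be the union of the orbits $\{S(t)h_i:t\ge0\}$. The norm is additive on $X_+$ and $\cE=\cK_0$. Hence the set $\cE_1$ of unit vectors of $\cE$ is the closed convex hull of $O$.

We have $\|(S(t)h_i-nv)^+\|\le\|(h_i-nv)^+\|$, which tends to $0$ as $n\to\infty$. So $O$ is relatively weakly compact, and $\cE_1$ is weakly compact by Krein's theorem. The operator $V$ maps the positive unit vectors into $|\lambda|^{-1}\cE_1$, so it is weakly compact. By the Dunford--Pettis property of $L^1$, the operator $V^2$ is compact. It commutes with $S$ and has dense range, so all orbits of $S$ are relatively compact. In particular $\cE_1$ is norm compact.

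We use two standard results.
\begin{itemize}
\item If all orbits of $S$ are relatively compact, then the complexification of $X$ is the direct sum of the space on which $S(t)\to0$ strongly and the closed span of the eigenvectors of the generator with imaginary eigenvalues \cite[Theorem V.2.14]{EN}.
\item If $S$ is an irreducible positive contraction semigroup with a positive fixed vector and a positive fixed functional, then these eigenvalues form a subgroup of $i\R$, and the fixed space is one-dimensional \cite[C-III, Section 3]{Na}.
\end{itemize}
The subgroup is discrete because $V^2$ is compact. So there is $\tau_0>0$ such that, with $\per=\ker(I-S(\tau_0))$,
\begin{equation}\label{dist}
\operatorname{dist}(S(t)x,\per)\to0\quad(t\to\infty)\qquad\text{for all }x\in X.
\end{equation}
The extreme points of $\cE_1$ are the extremal unit vectors. By Milman's theorem they lie in $\overline O$, and $\overline O\subset O\cup\per$ by \eqref{dist}. By Choquet's theorem, every point of $\cE_1$ is the barycentre of a probability measure carried by the extreme points \cite[Sections 1 and 3]{Ph}.

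\emph{Step 3: every extreme point $z$ of $\cE_1$ lies over $J$.} There is $T_0\ge0$ such that, for all $i$ and $t$,
\begin{equation}\label{T0}
S(t)h_i\notin\per\ \text{ and }\ S(t+\tau_0)h_i=z\quad\Longrightarrow\quad t\le T_0 .
\end{equation}
If $z\notin\per$, this follows from \eqref{dist}. If $z\in\per$, it holds because an orbit that has reached $z$ stays in $\per$.

Let $N\ge1$, $\eps=\tau_0/N$ and $z_0=z$. Given an extreme point $z_n$, we stop if $z_n=S(s)h_i$ for some $i$ and some $s<\eps$. Otherwise $z_n\in S(\eps)\cE_1$. This is clear if $z_n\in O$, and if $z_n\in\per$ we have $z_n=S(\eps)S(\tau_0-\eps)z_n$. Choquet's theorem and Lemma \ref{cone}(iv) then give an extreme point $z_{n+1}$ with $S(\eps)z_{n+1}=z_n$. There are two cases.

\emph{Case 1: for all large $N$, either $z_N$ is not defined or $z_N\notin\per$.} Fix such an $N$. If $z_n$ is defined for some $n\ge N$, then $z_n\notin\per$, so $z_n\in O$. For any representation $z_n=S(t)h_i$ we have $z_N=S(t+(n-N)\eps)h_i$, and \eqref{T0} gives $t+n\eps\le T_0+\tau_0$. Hence the construction stops at some $z_n=S(s)h_i$ with $s<\eps$ and $s+n\eps\le T_0+\tau_0$. This bound also holds if it stops with $n<N$. By Lemma \ref{J}(i), $z$ lies over $J$.

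\emph{Case 2: for infinitely many $N$, $z_N$ is defined and lies in $\per$.} For these $N$ we have $z=S(\tau_0)z_N=z_N$, and $S(j\eps)z=z_{N-j}$ is extremal for $0\le j\le N$. By Lemma \ref{cone}(iii), the whole periodic orbit of $z$ consists of extremal vectors. The vector $\int_0^{\tau_0}S(t)z\,dt$ is nonzero and fixed, so it is a positive multiple of $v$, and hence of $Vv$. Lemma \ref{cone}(v) shows that $V[0,v]\subset\per$. The span of $V[0,v]$ is dense, so $\per=X$. Then $O$ is closed, and $z=S(t)h_i$ for some $i$ and $t$. By periodicity, $h_i$ has the same orbit as $z$. So $(i,t)$ is pure, and $z$ lies over $J$.

\emph{Step 4: conclusion.} Choquet's theorem, Step 3 and Lemma \ref{J}(ii) give $\cE=\Pi\cM$. In particular $Vv\in\Pi\cM$. Since $v>0$ a.e., the expansions of Proposition \ref{lines} cover $\Omega$ up to a null set.

Suppose that $\ell_i=\infty$ for some $i$. The vectors $\Psi_if=c_i\cdot f\circ\theta_i$, with $f$ bounded and compactly supported, are dense in the nonzero ideal of functions vanishing off $E_i$. The operator $\cT(t)$ maps them to functions that vanish off $E_i\cap\{\theta_i\ge t\}$. So this ideal is invariant, and therefore equals $X$. Then $v=S(t)v$ vanishes off $\{\theta_i\ge t\}$ for every $t$, which is impossible. All lengths are thus finite, and (b) holds. \qed

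\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C1}}

We recall the spectral theory of eventually compact semigroups \cite[Section V.3]{EN}. The spectrum of $\cA$ consists of poles of the resolvent, with finitely many in each right half-plane. For $x\in X$ and $\beta\in\R$,
\begin{equation}\label{spec}
\cT(t)x=\sum_{\operatorname{Re}\lambda\ge\beta}\operatorname*{Res}_{\mu=\lambda}\,e^{\mu t}R(\mu,\cA)x+o(e^{\beta t})\qquad(t\to\infty).
\end{equation}
If the semigroup is also positive and the spectrum is nonempty, the spectral bound is the only spectral value of maximal real part \cite[C-III, Section 2]{Na}.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $h=H_i(0)$. By the resolvent identity, $H_i(\mu)=h-\mu R(\mu,\cA)h$. So $H_i$ and $R(\cdot,\cA)h$ have the same poles, with the same orders. Suppose that there is a pole, and let $s<0$ be the largest real part of one.

The closed ideal generated by $h$ is invariant, because $h\in\cE$. For $|x|\le h$ and $\beta>s$, \eqref{spec} gives $\|\cT(t)x\|\le\|\cT(t)h\|=o(e^{\beta t})$. Hence $R(\cdot,\cA)x$ has no pole to the right of $s$. Such $x$ span a dense subspace of the ideal, so the restricted semigroup has spectral bound $s$. It is positive and eventually compact. Therefore $s$ is the only pole of $H_i$ with real part $s$. If $d$ is its order, \eqref{spec} yields
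\[
k(i,t)=t^{d-1}e^{st}\big(\alpha v_i+o(1)\big),\qquad \alpha=\frac1{|s|\,(d-1)!}.
\]
Consequently $v_i\in\cK_\infty$, $\cT(t)v_i=e^{st}v_i$, and $Vv_i\sim v_i$.

Let $C\subset\cK_\infty$ be the convex cone generated by the $v_i$. It is finitely generated, hence closed. For the columns without a pole, $k(i,t)=0$ for large $t$. So for each $\delta>0$ there is $T$ such that $\operatorname{dist}(y,C)\le\delta\varphi_0(y)$ for all $y=k(i,t)$ with $t\ge T$. The left side is sublinear and continuous, so the inequality extends to $\cK_T$. Hence $\cK_\infty=C$. Since $V$ is injective and $VC=C$, Lemma \ref{K} gives $\rem=C$.

It remains to interpret Theorem \ref{T1}. Suppose that $C$ contains every $x\in X_+$ that vanishes off a Borel set $B$. As $C$ spans a finite-dimensional space, $B$ is a finite set of atoms up to a null set. For an atom $\omega$, an identity $\1_{\{\omega\}}=\sum\alpha_iv_i$ with $\alpha_i\ge0$ forces $v_i\sim\1_{\{\omega\}}$ for some $i$. Conversely, if $B$ consists of such atoms, then $C$ contains every $x\in X_+$ vanishing off $B$.
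\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By Lemma \ref{time}(d), all lines are null sets. Each input then accounts for at most one atom in Theorem \ref{T2}, and for at most two in Theorem \ref{T3}.

The first bound is attained on $\R^m$ by any irreducible positive semigroup with $b_i=e_i$. For the second, take $m$ uncoupled copies of $\dot x_1=-x_1+u$, $\dot x_2=x_1$. In each copy $H(\mu)=(\mu+1)^{-1}(1,\mu^{-1})$. So $\mu H(\mu)\to(1,0)$, and the residue at the rightmost pole is $(0,1)$.
\end{proof}

\section{Application}\label{S5}

\subsection{Flows on closed networks}

Consider $M$ edges of arbitrary lengths $l_1,\dots,l_M>0$ and the system
\begin{equation}\label{net}
\begin{cases}
\partial_tz_j+\partial_xz_j=0,& x\in(0,l_j),\quad j=1,\dots,M,\\
\big(z_j(t,0)\big)_j=\B\big(z_j(t,l_j)\big)_j+Ku(t),& t>0,
\end{cases}
\end{equation}
on $X=\prod_jL^q(0,l_j)$, with $1\le q<\infty$. The matrices $\B\in\R^{M\times M}$ and $K\in\R^{M\times m}$ have nonnegative entries. Constant positive velocities and bounded absorption coefficients reduce to this form by a positive change of variables, which preserves the zero patterns of $\B$ and $K$. The method of characteristics shows that (H2) holds with $p=q$. We call the network \emph{strongly connected} if $\B$ is nonzero and irreducible.

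\begin{corollary}\label{C2}
Let the network be strongly connected. Then \eqref{net} is approximately positive controllable if and only if the columns of
\begin{equation}\label{kal}
\big[\,K\ \ \B K\ \ \cdots\ \ \B^{M-1}K\,\big]
\end{equation}
generate the convex cone $\R^M_+$. In particular, the property does not depend on the lengths.
\end{corollary}

Conditions of this form appear, for a common transit time, in \cite[Corollary 5.8]{EK} and \cite[Corollary 5.1]{ElG}. Arbitrary lengths are treated in \cite{CFMS} for controls without a sign constraint.

\begin{proof}
The matrix $\B$ has no zero column. The resolvent is compact, since the domain of the generator lies in $\prod_jW^{1,q}(0,l_j)$. For large $\mu$ and nonzero $g\in X_+$, the value of $R(\mu,\cA)g$ at $x=0$ is
\[
\big(I-\B\operatorname{diag}(e^{-\mu l_j})\big)^{-1}\B\Big(\int_0^{l_j}e^{-\mu(l_j-x)}g_j(x)\,dx\Big)_j .
\]
All its entries are positive, so $R(\mu,\cA)g$ is positive on every edge. Thus $\cT$ is irreducible and Theorem \ref{T2} applies. There are no atoms.

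A \emph{chain} for the input $i$ is a sequence of edges $j_0,\dots,j_{n-1}$ with $Ke_i\sim e_{j_0}$ and $\B e_{j_{d-1}}\sim e_{j_d}$ for $0<d<n$. We allow the empty chain, $n=0$, for every $i$. An edge is \emph{served} if it occurs in some chain. Given a chain, put $t_d=l_{j_0}+\dots+l_{j_{d-1}}$ and $\delta=\min_jl_j$. Following the characteristics, we find
\begin{equation}\label{char}
(\Psi_if)_j(x)=\sum_{d=0}^n(\B^dKe_i)_j\,f(t_d+x)\qquad\text{if $f=0$ on }[t_n+\delta,\infty).
\end{equation}

\emph{The system is controllable if and only if every edge is served.} Take the longest chain for $i$ without repetition. It contains every edge that occurs in a chain for $i$. By \eqref{split} and \eqref{char}, $H_i$ has a delay expansion of length $t_n$ whose line is the union of these edges, with $\theta(j_d,x)=t_d+x$. This proves sufficiency.

Conversely, take any delay expansion of $H_i$. We show that its line lies, up to a null set, in the served edges. If $Ke_i=0$, or if $i$ has arbitrarily long chains, this follows from \eqref{char} and Lemma \ref{time}(a). Otherwise take the longest chain. Then $\B^nKe_i$ has two positive entries, say $j$ and $j'$. Suppose that $\ell>t_n$. Compare \eqref{char} with Lemma \ref{time}(a) for indicators of small rational intervals. This gives $\theta(j,x)=t_n+x=\theta(j',x)$ for almost all small $x>0$, which contradicts injectivity. So $\ell\le t_n$, and the same comparison shows that the line lies in the edges of the chain.

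\emph{Every edge is served if and only if the cone condition holds.} The condition says that each $e_j$ is a positive multiple of a column of \eqref{kal}. This holds if every edge is served. Conversely, assume the condition and suppose that $j$ is not served. Then $e_j\sim\B^nKe_i$ with $n\ge1$. Any $j'$ in the support of $\B^{n-1}Ke_i$ satisfies $\B e_{j'}\sim e_j$, and so is not served either. Repeating this produces a set of edges whose coordinate rays are permuted cyclically by $\B$. By irreducibility the set contains all edges. Then $\B$ is a weighted permutation matrix, $Ke_i\sim\B^{-n}e_j$ lies on a coordinate ray, and $j$ is served. This is a contradiction.
\end{proof}

\begin{example}\label{loop}
Take $M=m=1$, $l_1=1$, $\B=\frac12$ and $K=1$. In the notation of \eqref{bcs}, $Gg=g(0)$ and $\Gamma g=\frac12g(1)$. The open-loop input-output map is one half of the unit delay, so the hypotheses of \cite[Theorem 2.2]{ElG} hold. Every $g\in X_+$ is reached at time $1$ by the control $u(t)=g(1-t)$.

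That theorem asserts that controllability implies the following: a functional that is nonpositive on all the vectors $D_\mu(\Gamma D_\mu)^nKu$, with $u\ge0$, $n\ge0$ and $\mu$ in a half-line, is itself nonpositive. Here these vectors are the convex functions $2^{-n}e^{-\mu(n+x)}u$. For $\varphi(x)=-1+6x-6x^2$ and any smooth convex $g$,
\[
\int_0^1g\varphi\,dx=-\frac12\int_0^1g''(x)\,x^2(1-x)^2\,dx\le0 .
\]
Since $\varphi(\frac12)>0$, the test of \cite{ElG} fails for this controllable system. The test of Theorem \ref{T2} holds, because $H(\mu)=e^{-\mu x}+O(e^{-\mu})$.
\end{example}

\subsection{Heat conduction networks}

On $X=L^2(0,1)^M$ consider
\begin{equation}\label{heat}
\begin{cases}
\partial_tz_j=a_j\partial_x^2z_j-\gamma_jz_j,& x\in(0,1),\quad j=1,\dots,M,\\
\partial_xz(t,0)=0,\quad \partial_xz(t,1)=\B z(t,0)+Ku(t),& t>0,
\end{cases}
\end{equation}
with $a_j,\gamma_j>0$ and nonnegative matrices $\B\in\R^{M\times M}$ and $K\in\R^{M\times m}$. This system satisfies (H2) with $p=2$, see \cite[Lemma 5.3]{ElG}. No connectivity is assumed.

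\begin{corollary}\label{C3}
The system \eqref{heat} is never approximately positive controllable.
\end{corollary}

\begin{proof}
The operator $-\cA$ is associated with the closed sectorial form
\[
\sum_j\int_0^1\big(a_jf_j'\bar g_j'+\gamma_jf_j\bar g_j\big)dx-\sum_ja_j(\B f(0))_j\,\bar g_j(1)
\]
on $H^1(0,1)^M$. So $\cT$ is analytic and compact. A nonnegative solution with $u=0$ satisfies
\[
\frac d{dt}\sum_j\int_0^1z_j\,dx\ge-\big(\max_j\gamma_j\big)\sum_j\int_0^1z_j\,dx .
\]
Hence no nonzero positive orbit decays faster than every exponential. By \eqref{spec} and the resolvent identity, every nonzero column $H_i$ has a pole. The assumptions of Theorem \ref{T3} therefore hold. If the system were controllable, Corollary \ref{C1} would give $\dim X\le2m$.
\end{proof}

In particular the path of three heat equations in \cite[Section 5.2]{ElG}, which is stated there to be approximately positive controllable, does not have this property.

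\section{Conclusions}

With finitely many inputs and a state space as in (H1), approximate positive controllability is a rigid property. Apart from states reached from the remote past, each input controls at most one delay line and one atom. Under the assumptions of Theorem \ref{T2} or Theorem \ref{T3}, this gives a necessary and sufficient test on the transfer function alone.

Two questions remain open. The first is to describe the remote cone for reducible systems that are not eventually compact, such as transport networks that are not strongly connected. The second is whether an analytic positive semigroup on an infinite-dimensional space can be approximately positive controllable with finitely many inputs when neither set of assumptions holds.

\section*{Appendix}

The following lemma, used in Lemma \ref{time}, is classical. The proof is Phragm\'en's inversion argument.

\begin{lemmaA}
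Let $\sigma_1,\sigma_2$ be positive Borel measures on $[0,\infty)$ whose Laplace transforms are finite for large real $\mu$. If the transforms differ by $O(e^{-\mu\ell})$ as $\mu\to+\infty$, where $0\le\ell<\infty$, then $\sigma_1=\sigma_2$ on $[0,\ell)$. In particular, if the transforms agree for large $\mu$, then $\sigma_1=\sigma_2$.
\end{lemmaA}

\begin{proof}
After multiplying by an exponential, we may assume that both measures are finite. Let $\sigma=\sigma_1-\sigma_2$, and let $0<s<\ell$ with $\sigma(\{s\})=0$. Expanding the exponential gives
\[
\int_{[0,\infty)}\Big(1-\exp\big(-e^{\mu(s-t)}\big)\Big)\,d\sigma(t)=\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}e^{n\mu s}\hat\sigma(n\mu).
\]
As $\mu\to+\infty$, the left side tends to $\sigma([0,s))$ by dominated convergence. The right side is bounded in modulus by a constant times $\exp(e^{-\mu(\ell-s)})-1$, which tends to $0$. So $\sigma([0,s))=0$ for all but countably many $s<\ell$.
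\end{proof}

\end{document}
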